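# Running Times of Polyadic Boolean Modal Logics: Tight Bounds for Satisfiability under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a fixed finite vocabulary, satisfiability for polyadic modal logic with permutations and Boolean operators on accessibility relations is ExpTime-complete. We ask how large the exponential really is. To every finite set $\Theta$ of relational terms we attach an integer $h$, which is a Helly number, and, if $h\ge2$, a real number $\lambda>0$. Let $n$ be the number of distinct propositional symbols and diamond subformulas of a formula $\varphi$ whose modalities come from $\Theta$. First, we show that for $h\geq 2$ satisfiability can be decided in time $2^{(\lambda+o(1))n^h}|\varphi|^{O(1)}$. Secondly, we show that $h$ is optimal under the Exponential Time Hypothesis and that $\lambda$ is optimal under its strong version. The resulting times are essentially $2^{n^2/4}$ for modal logic with negated relations, $2^{n^4/32}$ for one binary relation with inverse and Boolean operators, and $2^{\Theta(n^{64})}$ for one ternary relation with permutations and Boolean operators. Finally, we show without any hypothesis that translations into polyadic modal logic with the global diamond need blow-up of degree $h$ if they preserve the sets of realized valuations.

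## 1 Introduction

A good deal of recent work has carried complexity results from logics of binary relations over to logics with relations of higher arity. The uniform one-dimensional fragment, for example, is NExpTime-complete, like the two-variable logic that it extends [10]. Iso-Tuisku and Kuusisto [7] proposed to do this systematically for modal and description logics, expecting the complexity class to stay the same in most cases.

Boolean modal logics are a natural test of this expectation. Their modalities are indexed by Boolean combinations of accessibility relations [4], so they can constrain tuples of worlds that no basic relation connects. Lutz and Sattler [12] proved that satisfiability is ExpTime-complete when relations may be negated, and NExpTime-complete when all Boolean operators are allowed. The complexity returns to ExpTime if the number of relations is bounded, even with inverses [13]. Jaakkola [8] extended these upper bounds to the polyadic logic $\mathrm{PML}(\neg)$ and, over a fixed vocabulary, to the logic $\mathrm{PML}(p,s,\neg,\cap)$, in which the coordinates of relations can also be permuted.

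Both proofs in [8] are polynomial reductions to $\mathrm{PML}+\langle\mathrm E\rangle$, polyadic modal logic with the global diamond. The first reduction is quadratic. The second produces a conjunct for every map from $r$-ary *tables* to $(r-1)$-tuples of subformulas. A single ternary relation has $64$ tables, so the degree of this reduction is already at least $128$. The class ExpTime does not register such differences. This suggests the question of the present work: *is the degree an artefact of the proof, and what is the true running time of each of these logics?*

We answer it for every finite set $\Theta$ of terms built with permutations and Boolean operators. As in propositional satisfiability, we measure a formula $\varphi$ by the number $n$ of its prime subformulas, which here are its distinct propositional symbols and diamond subformulas. We allow a factor polynomial in the length $|\varphi|$. Modal logic with the global diamond takes time $2^{O(n)}$ in this sense, by elimination of types [16].

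Let $h$ be the largest size of an irredundant family of permuted terms that is guaranteed to contain a tuple (Definition 2). If $h\le1$, time $2^{O(n)}$ is still enough. If $h\ge2$, there is a constant $\lambda>0$ such that satisfiability can be decided in time
$$2^{(\lambda+o(1))\,n^h}\,|\varphi|^{O(1)}$$
(Theorem 8). Under the Exponential Time Hypothesis (ETH) the degree $h$ is optimal, and under the Strong Exponential Time Hypothesis (SETH) so is the constant $\lambda$ (Theorem 10). For the logics mentioned above, over a fixed vocabulary, we obtain the following values (Theorem 14).

| Logic | Vocabulary | $h$ | $\lambda$ |
|---|---|---|---|
| $\mathrm{PML}(\neg)$ | maximum arity $r$ | $2$ | $\frac14\log_2 r$ |
| $\mathrm{ML}(\neg,\cap)$ | $c$ binary relations | $2^c$ | $h^{-h}$ |
| $\mathrm{ML}(s,\neg,\cap)$ | $c$ binary relations | $4^c$ | $\frac12(2/h)^h$ |
| $\mathrm{PML}(p,s,\neg,\cap)$ | $c$ relations of arity $r$ | $2^{c\cdot r!}$ | at least $h^{-h}$ |

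Thus passing to higher arity preserves the complexity class but, under ETH, changes the running time drastically. One relation of arity two, three or four gives the degree $4$, $64$ or $2^{24}$. In general we define $\lambda$ as a limit, and we do not know its value in the last row when $r\ge3$. For binary terms without inverses it is a hypergraph Lagrangian.

Two further results show that the degree $h$ does not depend on our choice of parameter. An algorithm with running time $2^{O(|\varphi|^{h-\varepsilon})}$ would give an exponential saving over exhaustive search for all of $\mathrm{NTIME}(2^\ell)$ (Theorem 11). Moreover, with no hypothesis at all, a translation into $\mathrm{PML}+\langle\mathrm E\rangle$ that preserves the sets of realized valuations must have size $\Omega(n^h)$ on some formulas with $O(n)$ symbols (Theorem 13).

Our starting point is the idea behind the algorithms of [12, 13, 8]: certain combinations of worlds cannot coexist, and one guesses which of them are absent. What is new is that we count these guesses up to lower-order terms and show that the count is inherent. We borrow several standard tools, namely elimination of types [16], formulas that force binary trees [5], an averaging argument from extremal combinatorics [9], and the grouping of variables in reductions from SETH [11]. Modal satisfiability without operators on relations was studied from a parameterized viewpoint in [1]. Recent fine-grained work on Boolean modal logic [15] concerns evaluation rather than satisfiability. We know of no earlier lower bound that separates the running times of the logics in the table.

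The paper is organized as follows. Section 2 defines the logics and the number $h$, and Section 3 defines $\lambda$. Sections 4 and 5 contain the upper and lower bounds for satisfiability. Section 6 treats translations, and Section 7 computes the table.

## 2 Preliminaries

Fix a finite vocabulary $\tau$ of relation symbols of arity at least two. A *frame* is a non-empty set $W$ of worlds with an interpretation of $\tau$, and a *model* is a frame with a valuation of the propositional symbols. *Terms* are generated by
$$\mathcal R::=R\mid p\mathcal R\mid s\mathcal R\mid\neg\mathcal R\mid\mathcal R\cap\mathcal R ,$$
where $R\in\tau$ and only terms of equal arity are intersected. The operator $p$ shifts the coordinates cyclically, $s$ swaps the last two, and $\neg$ is complementation. Together $p$ and $s$ generate all permutations. We write $[\![\mathcal R]\!]$ for the relation that $\mathcal R$ defines in a frame.

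Let $\Theta$ be a finite set of terms. The formulas of $\mathrm{PML}[\Theta]$ are built from propositional symbols with $\neg$, $\wedge$ and the *diamonds* $\langle\mathcal R\rangle(\psi_1,\dots,\psi_{r-1})$, where $\mathcal R\in\Theta$ has arity $r$. Such a diamond is true at $w_0$ if there is $(w_0,\dots,w_{r-1})\in[\![\mathcal R]\!]$ with $\psi_j$ true at $w_j$ for all $j\geq1$. The global diamond $\langle\mathrm E\rangle\psi$ says that $\psi$ is true somewhere. The logic $\mathrm{PML}+\langle\mathrm E\rangle$ has this operator and diamonds for plain relation symbols, over arbitrary vocabularies.

The *primes* of a formula are its distinct subformulas that are propositional symbols or diamonds. Throughout, $\Theta$ is fixed and hidden constants may depend on it. Logarithms are to base two, and $[n]=\{1,\dots,n\}$.

The *positions* of an $r$-tuple $\bar w$ are $0,\dots,r-1$. For a permutation $\sigma$ of the positions, let $\bar w\sigma=(w_{\sigma(0)},\dots,w_{\sigma(r-1)})$. An $r$-*table* is a set of pairs $(R,\sigma)$ with $R\in\tau$ of arity $r$. The table *of* $\bar w$ in a frame is $\{(R,\sigma)\mid\bar w\sigma\in[\![R]\!]\}$. Every term is equivalent to a Boolean combination of permuted relation symbols, so the table of $\bar w$ determines whether $\bar w\sigma\in[\![\mathcal R]\!]$. Let $\mathfrak T(\mathcal R,\sigma)$ be the set of tables for which it does.

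A tuple with repeated entries cannot have an arbitrary table. Let $\pi$ be a partition of the positions. A table *fits* $\pi$ if it does not distinguish $(R,\sigma)$ from $(R,\sigma')$ whenever $\sigma(j)$ and $\sigma'(j)$ lie in the same block for every $j$. Let $\mathfrak T_\pi$ be the set of these tables. They are exactly the possible tables of tuples that are constant on each block. If $\pi'$ refines $\pi$, then $\mathfrak T_\pi\subseteq\mathfrak T_{\pi'}$. The *pattern* of a tuple is the partition of its positions by equality of entries. Two tuples are in the same *class* if one is a rearrangement of the other.

**Lemma 1.** *In each class of tuples over $W$, choose one tuple and a table that fits its pattern. Then some frame on $W$ gives each chosen tuple the chosen table.*

*Proof.* For a chosen tuple $\bar w$, put $\bar w\sigma$ into $R$ iff $(R,\sigma)$ is in its table. This is consistent within the class because the table fits, and different classes are disjoint. ∎

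**Definition 2.** Let $\pi$ be a partition of $r$ positions. A *cover* for $\pi$ is a set of pairs $(\mathcal R,\sigma)$, with $\mathcal R\in\Theta$ of arity $r$, such that the union of the sets $\mathfrak T(\mathcal R,\sigma)$ includes $\mathfrak T_\pi$. It is *minimal* if no proper subset is a cover for $\pi$. We let $h=h(\Theta)$ be the largest size of a minimal cover for a partition with at least two blocks, and $h=0$ if there is none.

In other words, $h$ is the largest Helly number of the complements of the sets $\mathfrak T(\mathcal R,\sigma)$ inside one of these $\mathfrak T_\pi$. It can be computed by exhaustive search.

**Example 3.** The pairs $(R,\mathrm{id})$ and $(\neg R,\mathrm{id})$ form a minimal cover for every partition. For ternary $R$ and $\Theta=\{R\cap sR,\ \neg R\cap\neg sR\}$, there is no cover for the partition into singletons. Yet every tuple $(u,v,v)$ belongs to one of the two terms, so $h\ge2$.

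We use the two hypotheses in their usual form [6]. ETH says that 3-SAT with $N$ variables cannot be decided in time $2^{o(N)}$. SETH says that there is no $\delta<1$ such that $k$-SAT can be decided in time $O(2^{\delta N})$ for every $k$.

## 3 Conflicts and safe families

In this section we isolate the combinatorial content of the satisfiability problem and define $\lambda$. Fix a sequence $\bar{\mathcal R}=(\mathcal R_1,\dots,\mathcal R_n)\in\Theta^n$.

A *mark* is a pair $(i,j)$, where $i\in[n]$ is an *index* and $j$ is a position of $\mathcal R_i$. One should think of a diamond $\langle\mathcal R_i\rangle(\psi_{i,1},\dots,\psi_{i,r-1})$. The mark $(i,0)$ says that this diamond is false, and for $j\ge1$ the mark $(i,j)$ says that $\psi_{i,j}$ is true. A *profile* is a set of marks, and its *support* is the set of indices that occur in it.

A *marking* of $W$ assigns a profile $X(w)$ to each world. Let $\bar w$ be a tuple of the arity of $\mathcal R_i$. The pair $(i,\sigma)$ *fires* on $\bar w$ if $(i,j)\in X(w_{\sigma(j)})$ for every position $j$. A table is *harmless* for $\bar w$ if it lies in no $\mathfrak T(\mathcal R_i,\sigma)$ such that $(i,\sigma)$ fires on $\bar w$. A frame *respects* the marking if, for every $i$, the pair $(i,\mathrm{id})$ fires on no tuple of $[\![\mathcal R_i]\!]$. This holds iff every tuple has a harmless table, and it suffices to check one tuple in each class.

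A *conflict* consists of a partition $\pi$, a minimal cover $\{(\mathcal S_u,\sigma_u)\}_u$ for $\pi$, and indices $i_u$ with $\mathcal R_{i_u}=\mathcal S_u$. The indices need not be distinct. The conflict has one *side* for every block $B$ of $\pi$, namely the profile
$$X_B=\{(i_u,j)\mid\sigma_u(j)\in B\}.$$
All its sides have the same non-empty support, which we call the support of the conflict. A conflict *lies under* a family $\mathcal Y$ of profiles if each of its sides is included in some member of $\mathcal Y$. The family is *safe* if no conflict lies under it. Subfamilies of safe families are safe.

**Lemma 4.** *Consider a marking of $W$, and let $\mathcal Y=\{X(w)\mid w\in W\}$.*

1. *If some frame on $W$ respects the marking, then $\mathcal Y$ is safe.*
2. *If $\mathcal Y$ is safe, then every tuple has a harmless table that fits its pattern. Hence some frame on $W$ respects the marking.*

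*Proof.* (1) Suppose that a conflict lies under $\mathcal Y$, say $X_B\subseteq X(w_B)$ for each block $B$. Let $\bar w$ have the entry $w_B$ at all positions of $B$. Every $(i_u,\sigma_u)$ fires on $\bar w$. The table of $\bar w$ fits $\pi$, so it lies in some $\mathfrak T(\mathcal S_u,\sigma_u)$ and is not harmless.

(2) Suppose that $\bar w$ has pattern $\pi$ and that no table in $\mathfrak T_\pi$ is harmless for it. Then the pairs $(\mathcal R_i,\sigma)$ such that $(i,\sigma)$ fires on $\bar w$ form a cover for $\pi$. Take a minimal subcover, and for each of its members an index with which it fires. This is a conflict whose sides are included in the profiles of the entries of $\bar w$, a contradiction. The last claim follows from Lemma 1. ∎

Assume for the rest of this section that $h\ge2$. A conflict is a *loop* if its partition has one block. Any other conflict has support of size at most $h$. We call it, and its sides, *major* if this size is $h$ and *minor* otherwise. There are $O(n^{h-1})$ minor sides. For a set $I$ of $h$ indices, let $\mathcal A_I$ be the set of major sides with support $I$. Its size is bounded by a constant.

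A *base* is a safe family $\Lambda$ of minor sides. Given a base, let
$$\mathcal A_I(\Lambda)=\{X\in\mathcal A_I\mid\text{every minor side included in }X\text{ belongs to }\Lambda\},$$
and let $\mathcal M_I(\Lambda)$ be the set of maximal safe subfamilies of $\mathcal A_I(\Lambda)$. The next lemma says that, once a base is fixed, the choices for different $I$ are independent.

**Lemma 5.**

1. *If $\Lambda$ is a base and $\mathcal Y_I\in\mathcal M_I(\Lambda)$ for every $I$, then $\Lambda\cup\bigcup_I\mathcal Y_I$ is safe.*
2. *For every safe family $\mathcal Y$ there are $\Lambda$ and $\mathcal Y_I$ as in (1) such that $\Lambda\cup\bigcup_I\mathcal Y_I$ contains every minor or major side that is included in a member of $\mathcal Y$.*
3. *A safe family includes at most one member of $\mathcal M_I(\Lambda)$.*

*Proof.* (1) Suppose that a conflict lies under the union. If it is major with support $I$, its sides can only be included in members of $\mathcal Y_I$, which is safe. If it is minor, each of its sides that is included in a member of some $\mathcal Y_I$ belongs to $\Lambda$. So it lies under $\Lambda$, which is safe.

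Suppose that it is a loop. Its side then contains all marks of some index. A major conflict uses each of its indices exactly once and has at least two blocks, so no major side contains all marks of an index. Again the conflict lies under $\Lambda$.

(2) Let $\Lambda$ consist of the minor sides that are included in members of $\mathcal Y$. This is a base. The sides in $\mathcal A_I$ that are included in members of $\mathcal Y$ form a safe subfamily of $\mathcal A_I(\Lambda)$. Extend it to a maximal one.

(3) Otherwise the union of two distinct maximal safe subfamilies would be safe. ∎

We define
$$F(n)=\max_{\bar{\mathcal R}\in\Theta^n}\ \max_{\Lambda}\ \sum_{I}\log|\mathcal M_I(\Lambda)| ,$$
where $\Lambda$ ranges over the bases for $\bar{\mathcal R}$ and $I$ over the $h$-element subsets of $[n]$.

To bound $F$ from below we use the following construction. Fix a partition $\pi$ with blocks $B_1,\dots,B_m$, where $m\ge2$, and a minimal cover $\{(\mathcal S_g,\sigma_g)\mid g\in[h]\}$ for it. Given $q$, take as indices the $hq$ pairs $(g,e)\in[h]\times[q]$, and give $(g,e)$ the term $\mathcal S_g$. Every vector $a\in[q]^h$ determines a major conflict with support $I_a=\{(g,a_g)\mid g\in[h]\}$ and sides
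$$X^a_l=\{((g,a_g),j)\mid g\in[h],\ \sigma_g(j)\in B_l\},\qquad l\in[m].$$

**Lemma 6.** *Let $\mathcal Y$ be a family of profiles of the form $X^a_l$. If a conflict lies under $\mathcal Y$, then for some $a$ its support is $I_a$ and $\mathcal Y$ contains all of $X^a_1,\dots,X^a_m$.*

*Proof.* Let the conflict have partition $\pi'$, permutations $\sigma'_u$ and indices $i_u$. For every position $j$, choose a member $X^{a(j)}_{f(j)}$ of $\mathcal Y$ that includes the side of the block of $j$. Make the same choice throughout each block of $\pi'$. If $i_u=(g,e)$, then the mark $(i_u,j)$ lies in the member chosen for $\sigma'_u(j)$. Since $\sigma'_u$ is a bijection, we get for all $j$
$$a(j)_g=e\qquad\text{and}\qquad\sigma_g(j)\in B_{f(\sigma'_u(j))}.\tag{$*$}$$

Permuting the positions turns a conflict into a conflict with the same sides. So we may assume that $\sigma'_u=\sigma_g$ for one particular $u$. Then $(*)$ gives $j\in B_{f(j)}$ for all $j$. In particular, $f$ takes all values in $[m]$ and $\pi'$ refines $\pi$.

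Now consider any $u$, with $i_u=(g,e)$. By $(*)$, the positions $\sigma'_u(j)$ and $\sigma_g(j)$ lie in the same block of $\pi$ for every $j$. Hence $\mathfrak T(\mathcal S_g,\sigma'_u)$ and $\mathfrak T(\mathcal S_g,\sigma_g)$ have the same intersection with $\mathfrak T_\pi$. As $\mathfrak T_\pi\subseteq\mathfrak T_{\pi'}$, the pairs $(\mathcal S_g,\sigma_g)$ for which $g$ occurs in the support form a cover for $\pi$. By minimality, every $g$ occurs. The first part of $(*)$ now shows that all $a(j)$ equal one vector $a$, and that the support is $I_a$. ∎

**Proposition 7.** *If $h\ge2$, the limit $\lambda=\lambda(\Theta)=\lim_{n\to\infty}F(n)/n^h$ exists, and $h^{-h}\le\lambda<\infty$.*

*Proof.* Let $n>h$, and let $\bar{\mathcal R}$ and $\Lambda$ attain $F(n)$. Delete an index $i$ together with all sides whose support contains it. What remains of $\Lambda$ is a base for the shorter sequence, and $\mathcal M_I(\Lambda)$ is unchanged if $i\notin I$. Summing over $i$ gives $(n-h)F(n)\le nF(n-1)$. So $F(n)/\binom nh$ is non-increasing, and the limit exists and is finite.

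In the construction above, let $\Lambda$ consist of all minor sides that are included in some $X^a_l$. By Lemma 6, a conflict under $\Lambda$ would have support of size $h$, which is impossible. So $\Lambda$ is a base, and every $X^a_l$ belongs to $\mathcal A_{I_a}(\Lambda)$. By Lemma 6 again, each of $X^a_1,\dots,X^a_m$ is safe by itself. Together they are not safe, so $|\mathcal M_{I_a}(\Lambda)|\ge2$. Therefore $F(hq)\ge q^h$. ∎

## 4 Satisfiability problem of $\mathrm{PML}[\Theta]$: the upper bound

In this section we prove the following result.

**Theorem 8.** *If $h\ge2$, satisfiability of formulas $\varphi\in\mathrm{PML}[\Theta]$ with $n$ primes can be decided in time*
$$2^{F(n)+O(n^{h-1})}|\varphi|^{O(1)}=2^{(\lambda+o(1))n^h}|\varphi|^{O(1)}.$$
*If $h\le1$, it can be decided in time $2^{O(n)}|\varphi|^{O(1)}$.*

We may assume that $\varphi$ contains a diamond. List its diamonds as $\delta_1,\dots,\delta_n$, repeating some if necessary, where $\delta_i=\langle\mathcal R_i\rangle(\psi_{i,1},\dots,\psi_{i,r_i-1})$. A *type* is a truth assignment to the primes of $\varphi$. It gives a truth value to every subformula. The profile of a type $t$ contains $(i,0)$ iff $\delta_i$ is false in $t$. For $j\ge1$, it contains $(i,j)$ iff $\psi_{i,j}$ is true in $t$.

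A set $T$ of types is *self-supporting* if, whenever $\delta_i$ is true in $t_0\in T$, there are $t_1,\dots,t_{r_i-1}\in T$ such that

- each $\psi_{i,j}$ is true in $t_j$, and
- some table in $\mathfrak T(\mathcal R_i,\mathrm{id})$ is harmless for $(t_0,\dots,t_{r_i-1})$.

**Lemma 9.** *The formula $\varphi$ is satisfiable iff it is true in a member of some self-supporting set of types whose profiles form a safe family.*

*Proof.* Given a model of $\varphi$, mark each world with the profile of its type. The frame respects this marking, by the semantics of diamonds. So the realized types form a self-supporting set, and their profiles form a safe family by Lemma 4.

Conversely, let $T$ be such a set. Start with one world whose type makes $\varphi$ true. For every world $w_0$ created so far and every $\delta_i$ true in its type, add fresh worlds $w_1,\dots,w_{r_i-1}$ with the types promised by the definition. Give $(w_0,\dots,w_{r_i-1})$ the promised table. Continue for $\omega$ rounds.

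The tuples treated in this way have distinct entries and lie in different classes. In every other class choose a tuple and, by Lemma 4, a harmless table that fits its pattern. Lemma 1 yields a frame, which respects the marking by profiles. Read the valuation off the types.

By induction, a subformula is true at a world iff it is true in the type of that world. If $\delta_i$ is true in the type, a witnessing tuple was provided. If it is false in the type, then $(i,\mathrm{id})$ would fire on any witnessing tuple, so there is none. ∎

*Proof of Theorem 8.* Let $h\ge2$. Enumerate all bases $\Lambda$ and, for each of them, all choices of $\mathcal Y_I\in\mathcal M_I(\Lambda)$. There are at most $2^{O(n^{h-1})}\cdot2^{F(n)}$ combinations. For each, put $\mathcal U=\Lambda\cup\bigcup_I\mathcal Y_I$. Let $T_0$ be the set of types whose profile includes no side of a loop, and includes no minor or major side outside $\mathcal U$. Compute the largest self-supporting subset of $T_0$ by repeatedly deleting types that lack a witness. Accept if $\varphi$ is true in a remaining type.

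The family $\mathcal U$ is safe by Lemma 5(1), and hence so is the family of profiles of $T_0$. Thus acceptance implies satisfiability. Conversely, by Lemma 5(2), a set $T$ as in Lemma 9 is included in $T_0$ for some combination, and it survives the deletions. There are at most $2^n$ types and the arities are bounded, so each combination takes time $2^{O(n)}|\varphi|^{O(1)}$.

If $h\le1$, the conflicts other than loops have $O(n)$ sides in total. We run the same procedure with $\mathcal U$ ranging over all safe families of these sides. ∎

## 5 Satisfiability problem of $\mathrm{PML}[\Theta]$: the lower bounds

In this section we prove two lower bounds. The first matches Theorem 8.

**Theorem 10.** *Let $h\ge2$, and let $n$ denote the number of primes of the input $\varphi\in\mathrm{PML}[\Theta]$.*

1. *Under ETH, satisfiability cannot be decided in time $2^{o(n^h)}|\varphi|^{O(1)}$.*
2. *Under SETH, it cannot be decided in time $2^{(\lambda-\varepsilon)n^h}|\varphi|^{O(1)}$ for any $\varepsilon>0$.*

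For $h\le1$ the bound $2^{O(n)}$ is also optimal under ETH, because the logic contains propositional logic.

The second bound is in terms of length alone. By Lemma 9, satisfiability is in $\mathrm{NE}=\mathrm{NTIME}(2^{O(\ell)})$. Any proof that time $2^{O(|\varphi|)}$ is insufficient would therefore show $\mathrm E\ne\mathrm{NE}$. So we have to use a hypothesis about exponential time.

**Theorem 11.** *Let $h\ge2$. If satisfiability for $\mathrm{PML}[\Theta]$ can be decided in time $2^{O(|\varphi|^{h-\varepsilon})}$ for some $\varepsilon>0$, then $\mathrm{NTIME}(2^\ell)\subseteq\mathrm{DTIME}(2^{O(2^{\gamma\ell})})$ for some $\gamma<1$.*

Both proofs use the same encoding. A *selection problem* consists of

- a sequence $\bar{\mathcal R}\in\Theta^n$;
- a set $P$ of propositional symbols, with distinguished members $x_1,\dots,x_d$, where $d\geq1$;
- a propositional formula $\beta$ over $P$, and a propositional formula $\alpha_{i,j}$ over $P$ for every mark $(i,j)$.

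A valuation $\nu$ of $P$ determines the profile $X(\nu)=\{(i,j)\mid\nu\models\alpha_{i,j}\}$. A *solution* selects for every $v\in\{0,1\}^d$ a valuation $\nu_v\models\beta$ that gives $x_1,\dots,x_d$ the values $v$, in such a way that the profiles $X(\nu_v)$ form a safe family.

**Lemma 12.** *Let $h\ge2$. From a selection problem one can compute in polynomial time a formula of $\mathrm{PML}[\Theta]$ that is satisfiable iff there is a solution. It has at most $n+|P|+O(d^2)$ primes and $O(d^2+|\beta|+\sum|\alpha_{i,j}|)$ symbols.*

*Proof.* Take a term $\mathcal S$ from a minimal cover with at least two members, and let $r$ be its arity. By minimality, there is a table $\rho^+$ in $\mathfrak T(\mathcal S,\mathrm{id})$ and an $r$-table $\rho^-$ outside it. Take fresh symbols $L_0,\dots,L_d$ and $D_2,\dots,D_{r-1}$. For $l<d$ write
$$\Diamond_l\chi=\langle\mathcal S\rangle(L_{l+1}\wedge\chi,D_2,\dots,D_{r-1}),\qquad\Box_l\chi=\neg\Diamond_l\neg\chi .$$
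The formula is $L_0\wedge\chi_0$, where
$$\chi_d=\beta\wedge\bigwedge_{i\in[n]}\Big(\alpha_{i,0}\to\neg\langle\mathcal R_i\rangle(L_d\wedge\alpha_{i,1},\dots,L_d\wedge\alpha_{i,r_i-1})\Big)$$
and, for $l<d$,
$$\chi_l=\Diamond_lx_{l+1}\wedge\Diamond_l\neg x_{l+1}\wedge\Box_l\chi_{l+1}\wedge\bigwedge_{e\le l}\big((x_e\to\Box_lx_e)\wedge(\neg x_e\to\Box_l\neg x_e)\big).$$
The bounds on its size are immediate.

Suppose that the formula has a model. By induction on $l$, for every $v\in\{0,1\}^l$ some world satisfies $L_l\wedge\chi_l$ and gives $x_1,\dots,x_l$ the values $v$. For $v\in\{0,1\}^d$, let $w_v$ be such a world and $\nu_v$ its valuation. Mark $w_v$ with $X(\nu_v)$, and mark all other worlds with $\varnothing$. The second conjunct of $\chi_d$ shows that the frame respects this marking. By Lemma 4, the valuations $\nu_v$ form a solution.

Conversely, take a solution. The worlds are the binary strings of length at most $d$, together with extra worlds $o_2,\dots,o_{r-1}$. The symbol $L_l$ holds exactly at the strings of length $l$, and $D_j$ holds exactly at $o_j$. A string of length $l<d$ gives its bits to $x_1,\dots,x_l$. A string $v$ of length $d$, which we call a leaf, has the valuation $\nu_v$ on $P$. We choose tables as follows.

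- On tuples of leaves, take a frame that respects the marking $v\mapsto X(\nu_v)$. It exists by Lemma 4.
- If $v$ and $v'$ are strings with $|v'|=|v|+1$, give $(v,v',o_2,\dots,o_{r-1})$ the table $\rho^+$ if $v'$ extends $v$, and $\rho^-$ otherwise.
- Give all remaining classes the empty table.

The tuples in the second item have distinct entries, lie in different classes, and contain a world that is not a leaf. So Lemma 1 applies. At a leaf, the diamonds in $\chi_d$ can only be witnessed by tuples of leaves, so $\chi_d$ holds there. At a string of length $l<d$, the operators $\Diamond_l$ and $\Box_l$ range over its two extensions. Hence $\chi_l$ holds there, by downward induction on $l$. ∎

In both applications the strings $v$ will number certain sets of profiles, which we call *demands*. The formula $\beta$ will say that the selected profile belongs to demand number $v$. A solution then exists iff some safe family meets every demand.

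*Proof of Theorem 10.* Let $K\ge2$ be a constant that bounds all the numbers $|\mathcal M_I(\Lambda)|$, and fix an integer $z\ge1$. Consider a $k$-CNF with $N$ variables and, after removing repetitions, $O(N^k)$ clauses. Divide its variables into $\lceil N/z\rceil$ groups of size at most $z$.

Let $n$ be least with $F(n)\ge\lceil N/z\rceil(z+\log K)$. By Proposition 7,
$$\lambda n^h=(1+o(1))\Big(1+\frac{\log K}{z}\Big)N .$$
We find $n$, together with $\bar{\mathcal R}$ and $\Lambda$ that attain $F(n)$, by exhaustive search. This takes time $2^{O(n^{h-1})}=2^{o(N)}$.

Go through the sets $I$ with $|\mathcal M_I(\Lambda)|\ge2$ and collect them into *bundles*. Close a bundle as soon as the product of its numbers $|\mathcal M_I(\Lambda)|$ reaches $2^z$. A closed bundle has at most $z$ members and contributes less than $z+\log K$ to $F(n)$. The sets left over contribute less than $z$. So there are at least $\lceil N/z\rceil$ closed bundles, and we give one to each group of variables.

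For each group, fix an injection from its truth assignments into the product of the sets $\mathcal M_I(\Lambda)$ over its bundle. The *code* of an assignment is the union of the families in its image. By Lemma 5(3), a safe family includes the code of at most one assignment of each group.

For a clause $C$, let $\mathcal Z_C$ be the union of the sets $\mathcal A_I(\Lambda)$ over the bundles of the groups that meet $C$. Its size is bounded in terms of $k$ and $z$. Call $Z\subseteq\mathcal Z_C$ *good* if it includes codes of assignments to these groups that together satisfy $C$. Supersets of good sets are good. Hence, for any family $\mathcal Y$, the set $\mathcal Y\cap\mathcal Z_C$ is good iff $\mathcal Y$ meets $\mathcal Z_C\setminus Z$ for every $Z\subseteq \mathcal Z_C$ that is not good. We take these sets $\mathcal Z_C\setminus Z$, for all clauses $C$, as our demands. There are $O(N^k)$ of them.

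If the CNF has a satisfying assignment, the union of the codes of its restrictions to the groups meets every demand. This union is safe by Lemma 5(1). Conversely, let a safe family meet every demand. For each clause, it includes codes of assignments that satisfy this clause. It includes at most one code per group, so these assignments agree, and the CNF is satisfiable.

Number the demands by the strings in $\{0,1\}^d$, with repetitions, where $d=O(\log N)$. Number the major sides by the values of $O(\log N)$ further symbols $\bar y$. Let $\beta$ say that the side numbered $\bar y$ belongs to the demand numbered $\bar x$. Let $\alpha_{i,j}$ say that the side numbered $\bar y$ contains $(i,j)$. Written out by cases, these formulas have size polynomial in $N$. Lemma 12 gives a formula of size polynomial in $N$ that is satisfiable iff the CNF is. It has at most $n+O(\log^2N)=(1+o(1))n$ primes.

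With $k=3$ and $z=1$ we have $n^h=O(N)$, which proves (1). For (2) we may assume $\varepsilon<\lambda$. An algorithm as in (2) decides $k$-SAT in time $2^{(\delta+o(1))N}$, where
$$\delta=\Big(1-\frac\varepsilon\lambda\Big)\Big(1+\frac{\log K}z\Big).$$
For large $z$ we have $\delta<1$, independently of $k$. This contradicts SETH. ∎

*Proof of Theorem 11.* We use the succinct form of the quasilinear Cook–Levin theorem [3, 17]. For every language in $\mathrm{NTIME}(2^\ell)$, an input of length $\ell$ can be turned in polynomial time into a circuit describing a 3-CNF that is satisfiable iff the input is in the language. The variables and clauses are numbered by strings of $\ell+O(\log\ell)$ bits. Given the number of a clause, the circuit outputs its literals.

Pad the numbers of the variables and cut them into $h$ parts of equal length. The variables then become vectors $a\in[q]^h$, where $q=2^{\ell/h}\ell^{O(1)}$. We use the indices and the sides $X^a_l$ of Lemma 6. Every clause gives the demand
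$$\{X^a_1\mid a\text{ occurs positively in the clause}\}\cup\{X^a_2\mid a\text{ occurs negatively in the clause}\}.$$
We add the demand $\{X^a_l\}$ for every $a$ and every $l$ with $3\le l\le m$. By Lemma 6, a family of these sides that meets the added demands is safe iff it contains both $X^a_1$ and $X^a_2$ for no $a$. So some safe family meets all demands iff the 3-CNF is satisfiable.

Number the demands in the obvious way, with $O(\ell)$ bits. Let $P$ contain symbols for these bits, for the binary digits of a pair $(l,a)$, and for the gates of the circuit. A formula $\beta$ of size $\ell^{O(1)}$ says that the gates have their correct values and that $X^a_l$ belongs to the demand in question. The formula $\alpha_{(g,e),j}$ says that $a_g=e$ and $\sigma_g(j)\in B_l$, and it has size $\ell^{O(1)}$. There are $O(q)$ marks, so Lemma 12 gives a formula of length $2^{\ell/h}\ell^{O(1)}$. The assumed algorithm decides it in time $2^{O(2^{\gamma\ell})}$ for any $\gamma$ with $\max(1/h,\,1-\varepsilon/h)<\gamma<1$. ∎

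## 6 Translations into $\mathrm{PML}+\langle\mathrm E\rangle$

In this section we prove a lower bound that needs no hypothesis. Call $\theta\in\mathrm{PML}+\langle\mathrm E\rangle$ a *faithful translation* of $\varphi$ if the following holds for every set $\mathcal Y$ of valuations of the propositional symbols of $\varphi$. The formula $\varphi$ is satisfied in a model whose worlds realize exactly the valuations in $\mathcal Y$ iff the same is true of $\theta$. The formula $\theta$ may use any relation symbols and any additional propositional symbols.

This notion is modelled on the reductions of [8]. In one direction they keep the worlds and the valuation, and in the other they replace each world by copies.

**Theorem 13.** *Let $h\ge2$. For every $n$ there is a formula of $\mathrm{PML}[\Theta]+\langle\mathrm E\rangle$ with $O(n)$ symbols such that each of its faithful translations has at least $F(n)=(\lambda+o(1))n^h$ distinct subformulas of the form $\langle\mathrm E\rangle\psi$.*

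*Proof.* Let $\bar{\mathcal R}$ and $\Lambda$ attain $F(n)$. Take a propositional symbol $Q_{i,j}$ for each mark, and identify valuations with profiles. The formula
$$\varphi=\neg\langle\mathrm E\rangle\bigvee_{i\in[n]}\big(Q_{i,0}\wedge\langle\mathcal R_i\rangle(Q_{i,1},\dots,Q_{i,r_i-1})\big)$$
says that the frame respects the marking. By Lemma 4, a non-empty family of profiles is the set of valuations of a model of $\varphi$ iff it is safe.

Consider the $2^{F(n)}$ families $\{\varnothing\}\cup\bigcup_I\mathcal Y_I$ with $\mathcal Y_I\in\mathcal M_I(\Lambda)$. By Lemma 5, each of them is safe, but the union of two different ones is not. Let $\theta$ be a faithful translation. For each family, choose a model of $\theta$ that realizes exactly this family.

If $\theta$ has fewer than $F(n)$ subformulas $\langle\mathrm E\rangle\psi$, then two of these models agree on all of them. By induction, every subformula of $\theta$ keeps its truth value at every world when we pass to the disjoint union of the two models. So $\theta$ is satisfied in a model that realizes an unsafe family. This contradicts faithfulness. ∎

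If $\Theta$ contains both $R$ and $\neg R$, the single global diamond in $\varphi$ can be removed, since $\langle\mathrm E\rangle\psi$ is equivalent to $\langle R\rangle(\psi,\top,\dots,\top)\vee\langle\neg R\rangle(\psi,\top,\dots,\top)$. So the theorem applies to all the logics in the table of Section 1. In particular, no faithful translation of $\mathrm{PML}(\neg)$ improves on the quadratic degree in [8].

## 7 The values of $h$ and $\lambda$

In this section we compute the table of Section 1. Over a fixed vocabulary there are finitely many terms up to equivalence. Replacing terms by fixed representatives takes polynomial time and does not increase the number of primes. We can therefore regard each logic as $\mathrm{PML}[\Theta]$, where $\Theta$ is a set of representatives. We write $\mathrm{ML}$ when all relations are binary.

**Theorem 14.** *Let $\tau$ be finite and non-empty.*

1. *For $\mathrm{PML}(\neg)$ with maximum arity $r$, we have $h=2$ and $F(n)=\lfloor n^2/4\rfloor\log r$.*
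2. *If all terms of $\Theta$ are binary and $h\ge2$, then*
$$\lambda=\frac12\max_y\sum_C\ \prod_{(\mathcal R,\sigma)\in C}y_{\mathcal R},$$
*where $y$ ranges over the probability distributions on $\Theta$, and $C$ over the minimal covers of size $h$ for the partition into two singletons.*
3. *For $\mathrm{ML}(\neg,\cap)$ with $c$ relations, $h=2^c$ and $\lambda=h^{-h}$.*
4. *For $\mathrm{ML}(s,\neg,\cap)$ with $c$ relations, $h=4^c$ and $\lambda=\frac12(2/h)^h$.*
5. *For $\mathrm{PML}(p,s,\neg,\cap)$ with $c_r$ relations of arity $r$, we have $h=\max_r2^{c_r\cdot r!}$.*

*Proof.* (1) Here $\Theta=\{R,\neg R\mid R\in\tau\}$. Distinct atomic facts are independent. So the minimal covers for $\pi$ are the sets $\{(R,\sigma),(\neg R,\sigma')\}$ such that $\sigma(j)$ and $\sigma'(j)$ always lie in the same block. Thus $h=2$, and there are no minor conflicts.

The set $\mathcal A_I$ is empty unless $I=\{i,i'\}$ with $\mathcal R_i=R$ and $\mathcal R_{i'}=\neg R$ for some $R$. In that case it consists of the profiles $\{i,i'\}\times B$, where $B$ is a non-empty proper set of positions of $R$. A family of these is safe iff some position lies in none of its sets $B$. The number of maximal safe families is therefore the arity of $R$. There are at most $\lfloor n^2/4\rfloor$ such pairs $I$, and this number is attained with a single relation of arity $r$.

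(2) A major conflict has two complementary sides, each containing exactly one of the two marks of every index in the support. Call the side of the block $\{0\}$ its first side. Swapping the two positions exchanges the sides, so every major side is a first side. A first side determines the cover and its indices.

Suppose that a minor side is included in a major side. Then the minor conflict uses no index twice, since otherwise its sides would contain both marks of that index. Regard both sides as first sides. The cover of the minor conflict is then a proper subset of the cover of the major one, contrary to minimality.

Hence $\mathcal A_I(\Lambda)=\mathcal A_I$ for every base. A subfamily of $\mathcal A_I$ is safe iff it contains no two complementary sides, so $\log|\mathcal M_I(\Lambda)|=|\mathcal A_I|/2$. The sum $\sum_I|\mathcal A_I|$ counts the ways to choose a minimal cover $C$ of size $h$ and distinct indices for its members. If $n_{\mathcal R}$ indices carry the term $\mathcal R$, this number is
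$$\sum_C\prod_{(\mathcal R,\sigma)\in C}n_{\mathcal R}+O(n^{h-1}).$$
Maximizing and dividing by $2n^h$ gives the formula.

(3) Suppose, more generally, that $\Theta$ consists of Boolean combinations of binary symbols. The atomic facts about $(u,v)$ are independent of those about $(v,u)$. So all members of a minimal cover have the same permutation. The minimal covers thus correspond, two to one, to the minimal sets of terms whose union is valid. Let $H$ be the hypergraph on $\Theta$ whose edges are these sets of size $h$. By (2),
$$\lambda=\max_y\sum_{E\in H}\prod_{\mathcal R\in E}y_{\mathcal R}.$$

Now let $\Theta$ represent all Boolean functions of $c$ symbols. Each member of a minimal set with valid union is true under an assignment that makes all other members false. So such a set has at most $2^c$ members, with equality iff each member is true under exactly one assignment. Hence $h=2^c$, the hypergraph $H$ has a single edge, and $\lambda=h^{-h}$.

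(5) In the same way, each member of a minimal cover has a table of its own, and there are $2^{c_r\cdot r!}$ tables of arity $r$. If $c_r\geq1$, every single table is defined by a term, and these terms form a minimal cover for the partition into singletons.

(4) By the proof of (5), $h=4^c$, and the minimal covers of size $h$ are those that cover each table by a pair defining only this table. For a table $\rho$ with converse $\rho'$ there are two such pairs: the term for $\rho$ with the identity, and the term for $\rho'$ with the swap. The sum in (2) is therefore $\prod_\rho(y_\rho+y_{\rho'})$. Its $h$ factors add up to at most $2$, so it is at most $(2/h)^h$. The uniform distribution on the tables attains this value. ∎

The expression for $\lambda$ in the proof of (3) is the *Lagrangian* of $H$, which for graphs goes back to Motzkin and Straus [14]. Every $h$-uniform hypergraph with $h\ge2$ and at least one edge occurs as $H$. To see this, list its maximal edge-free vertex sets. Partition the assignments to sufficiently many binary symbols into non-empty parts, one for each of these sets. Let the term of a vertex be the union of the parts whose sets omit that vertex. A set of terms then has valid union iff its vertices lie in no edge-free set, that is, iff they include an edge.

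## 8 Conclusions

We have determined the running time of the satisfiability problem for every modal logic given by finitely many terms with permutations and Boolean operators. In terms of the number $n$ of primes, and up to a polynomial in the length, it is $2^{O(n)}$ when $h\le1$ and $2^{(\lambda+o(1))n^h}$ when $h\ge2$. The degree is optimal under ETH, and the constant $\lambda$ is optimal under SETH. The degree $h$ is also an unconditional lower bound on the blow-up of faithful translations into $\mathrm{PML}+\langle\mathrm E\rangle$. The dependence on the number of tables in the reduction of [8] is thus unavoidable in both senses.

The most immediate open problem is the value of $\lambda$ for $\mathrm{PML}(p,s,\neg,\cap)$ with one ternary relation. For binary terms the choice of a base has no effect, and $\lambda$ is the maximum of a polynomial. In higher arity a side no longer determines its conflict, and the definition of $\lambda$ resembles that of a Turán density. We do not know whether it always has a finite formula of the kind given in Theorem 14(2). It would also be interesting to obtain unconditional lower bounds of the form $2^{\Omega(n^h)}$ for tableau and resolution calculi for these logics.
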